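\documentclass[a4paper,10pt,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\spn}{Span}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\GL}{GL}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Optimal formulae for polynomial multiplication over large finite fields,
for most lengths up to any fixed power of the field size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
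Let $M_q(n)$ be the bilinear rank of the product of two polynomials with $n$ coefficients
over $\Fq$. In 1989, Kaminski and Bshouty determined $M_q(n)$ for $n\leq q+2$.
We determine it for $\gamma d^{16}q^{d-1}\leq n\leq q^d/2$, where $d\geq 2$ is any integer and
$\gamma$ is an absolute constant. This range is nonempty only if $q$ is large with respect
to $d$. For fixed $d$, it contains all but a proportion $O(1/q)$ of the lengths $n\leq q^d/2$.
In this range, $M_q(n)$ is exactly the cost $4n-2-N_q(2n-1)$ of the Chinese remainder formula,
where $N_q(m)$ is the largest number of places of $\Fq(X)$ with total degree at most $m$.
In the same range, we prove that every optimal formula is a union of independent blocks, each of
which works modulo a power of one place.
\end{abstract}
\maketitle

\section{Introduction}
Two polynomials with $n$ coefficients can be multiplied with $2n-1$ products of scalars, by
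evaluation and interpolation, and no formula uses fewer. This method needs $2n-1$ points on the
projective line, so that over $\Fq$ it stops at $n=q/2+1$. The classical remedy is to compute the
product modulo many small irreducible polynomials and to apply the Chinese remainder
theorem~\cite{Winograd,LSW}. If $q$ is not too small, a modulus of degree $e$ costs $2e-1$ products.
The bilinear rank $M_q(n)$ of the polynomial product then satisfies
\begin{equation}\label{eq:crt}
M_q(n)\leq 4n-2-N_q(2n-1),
\end{equation}
where $N_q(m)$ is the largest number of distinct places of $\Fq(X)$ whose degrees add up to at
most $m$. This article asks whether~\eqref{eq:crt} is an equality, and whether there are
optimal formulae of any other kind.

\paragraph{\textbf{State of the art}}
Winograd~\cite{Winograd} classified the formulae of length $2n-1$. Kaminski and
Bshouty~\cite{KB} proved that $M_q(n)=3n-2-\lfloor q/2\rfloor$ for $q/2+1<n\leq q+2$. Averbuch,
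Bshouty and Kaminski~\cite{ABK} showed that the optimal formulae come from the Chinese remainder
theorem when $n\leq q+1$. Only moduli of degree at most $2$ are involved in this classification.
For fixed $q$ and growing $n$, the rank is linear in $n$~\cite{CC}. It is at least about
$3.52\,n$ for $q=2$~\cite{BD}, and slightly more than $3n$ for every $q$~\cite{Kaminski}.

Other exact values come from computation. Following Montgomery~\cite{Montgomery}, Barbulescu,
Detrey, Estibals and Zimmermann~\cite{BDEZ} gave an algorithm that lists the optimal formulae for
a bilinear map over a finite field. Covanov~\cite{Covanov} accelerated it by means of
\emph{stems}. His method rests on the following fact: if a space $T$ of bilinear forms of dimension $\ell$ has
a formula of length $r$, then $T$ has a basis any $k$ elements of which need only $r-\ell+k$
products. Wang~\cite{Wang} recently obtained lower bounds by computer for lengths $n\leq 8$ over
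$\mathbb{F}_2$ and $\mathbb{F}_3$.

\paragraph{\textbf{Contributions}}
Our main result is Theorem~\ref{thm:main}. It holds when
$$\gamma d^{16}q^{d-1}\leq n\leq q^d/2$$
for some integer $d\geq 2$, where $\gamma$ is an absolute constant. It states
that~\eqref{eq:crt} is then an equality, and that every optimal formula splits into blocks which
work modulo powers of places. The moduli may have arbitrarily large degree $d$, provided that
$q\geq 2\gamma d^{16}$. In particular, if $\tau>1$ is not an integer and $n=q^{\tau+o(1)}$, the
rank is determined exactly for all large $q$. The theorem does not cover small fields, nor the
lengths between $q^{d-1}/2$ and $\gamma d^{16}q^{d-1}$.

The proof starts from the fact behind Covanov's stems, which we use to analyze an unknown formula
instead of searching for one. As in~\cite{KB}, we rely on Hankel matrices and on the scarcity of
irreducible polynomials of low degree. We also use Koszul flattenings~\cite{LO}, an induction
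modeled on the splitting theorem of Lovitz and Petrov~\cite{LP}, and an argument of
Petridis~\cite{Petridis} from additive combinatorics. Flattenings alone leave an error term that grows with
$q$. We remove it with the Frobenius map, which is used twice. It first shows that almost
all the products of a short formula work modulo a place of degree $d$. It then shows that the
remaining products cannot tie many of these places together.

\paragraph{\textbf{Roadmap}}
Section~\ref{sec:prelim} fixes the notation and states the main theorem.
Section~\ref{sec:hankel} gives the properties of Hankel forms that we need, and treats
sets of fewer than $n$ products. Sections~\ref{sec:local} and~\ref{sec:blocks} contain the two
uses of the Frobenius map, and the latter ends with the proof of the theorem. Two statements that
do not involve a formula for the whole product are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

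\subsection{Problem statement}
Let $K=\Fq$ and $\ell=2n-1$. We denote by $P_j$ the space of polynomials of $K[X]$ of degree less
than $j$, and by $\CC$ the dual of $P_\ell$. A product of two subspaces of an algebra means
the span of the products of their elements. Each $c\in\CC$ defines a symmetric
\emph{Hankel form}
$$H_c:P_n\times P_n\to K,\qquad (a,b)\mapsto c(ab).$$
The target space $T=\{H_c\mid c\in\CC\}$ has dimension $\ell$.

\begin{definition}[Formula]
A \emph{formula} of length $r$ is a free family $(\phi_z)_{z\in Z}$ of $r$ bilinear forms
$\phi_z:(a,b)\mapsto\alpha_z(a)\beta_z(b)$ of rank one on $P_n\times P_n$, whose span contains $T$.
We call the $\phi_z$, and their indices, \emph{products}. The least length is $M_q(n)$, and a
formula of this length is \emph{optimal}.
\end{definition}

\subsection{Moduli and the Chinese remainder formula}
A \emph{place} is a monic irreducible polynomial or the symbol $\infty$, which has degree $1$. A
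\emph{modulus} is a formal product of places. It is written $F=f\cdot\infty^e$, with $f$ monic, and has
degree $\deg f+e$. The multiples of $F$ in $P_j$ form the space
$$P_j(F)=f\cdot P_{j-\deg F},$$
which is zero if $\deg F\geq j$. We have
$$P_j(F)\cap P_j(F')=P_j(\lcm(F,F'))\quad\text{and}\quad P_i(F)\,P_j(F')\subset P_{i+j-1}(FF').$$
Let $\CC_F\subset\CC$ be the annihilator of $P_\ell(F)$. Then $\dim\CC_F=\min(\deg F,\ell)$ and
$\CC_F+\CC_{F'}=\CC_{\lcm(F,F')}$. A product $\phi_z$ is \emph{defined modulo $F$} if $\alpha_z$
and $\beta_z$ vanish on $P_n(F)$.

\begin{proposition}[Classical]\label{prop:upper}
If $d\geq2$, $n\leq q^d/2$ and $q\geq 2d-2$, then $M_q(n)\leq 2\ell-N_q(\ell)$ and $N_q(\ell)\geq\ell/d$.
\end{proposition}
\begin{proof}
List the places by increasing degree, starting with $X$, and keep the first $N_q(\ell)$.
The places of degree at most $d$ have total degree greater than $q^d>\ell$. Hence those that we keep
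have degree at most $d$, and their total degree is $\ell-e$ with $0\leq e<d$. Replace $X$ by
$X^{1+e}$. We obtain $N_q(\ell)$ coprime moduli $F$ of degree at most $d$ and of total degree $\ell$.
The product modulo $F$ costs $2\deg F-1$ multiplications by interpolation, and these residues
determine the full product.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ with the following property. Let $q$ be a prime power, and
let $d\geq 2$ and $n$ be integers such that
\begin{equation}\label{eq:range}
\gamma d^{16}q^{d-1}\leq n\leq q^d/2 .
\end{equation}
\begin{enumerate}
\item We have $M_q(n)=4n-2-N_q(2n-1)$.
\item The products of any optimal formula can be partitioned into blocks $Y$ such that
$$T=\bigoplus_Y T_Y,\qquad\text{where } T_Y=T\cap\spn(\{\phi_z\}_{z\in Y}).$$
For each block $Y$ there is a power $F$ of a place such that all the products of $Y$ are defined
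modulo $F$ and $\#Y=\dim T_Y+\deg F-1$.
\end{enumerate}
\end{theorem}

\begin{example}[Cubic moduli]
There are $q+1$ places of degree $1$ and $(q^2-q)/2$ places of degree $2$. For
$3^{16}\gamma q^2\leq n\leq q^3/2$, the theorem reads
$$M_q(n)=\left\lceil\frac{20n-q^2-3q-14}{6}\right\rceil .$$
\end{example}

\subsection{The code of a formula}
Fix a formula. Each $c\in\CC$ has a unique expansion $H_c=\sum_{z\in Z}c[z]\,\phi_z$. This
identifies $\CC$ with a linear code in $K^Z$, and we call its elements \emph{words}. The support of a
subcode is the union of the supports of its words.

\begin{notation}
For $Y\subset Z$, we denote by $C(Y)$ the space of words with support in $Y$, and we call it a
\emph{shortened subcode}. The \emph{excess} of $Y$ is $\ex(Y)=\#Y-\dim C(Y)$.
\end{notation}
The excess of $Y$ is the dimension of the span of $\{\phi_z\}_{z\in Y}$ modulo $T$. It is therefore
nondecreasing in $Y$, and $\ex(Z)=r-\ell$.

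A set $I\subset Z$ is an \emph{information set} if the restriction $\CC\to K^I$ is bijective.
Equivalently, the products of $Z\setminus I$ form a basis of $\spn(\{\phi_z\}_{z\in Z})/T$. We then
denote by $(c_i)_{i\in I}$ the basis of $\CC$ that restricts to the canonical basis of $K^I$. For
$S\subset I$, we put
\begin{equation}\label{eq:stem}
C_S=\spn(\{c_i\}_{i\in S})=C\bigl(S\cup(Z\setminus I)\bigr).
\end{equation}
This subcode has a support of size at most $r-\ell+\#S$, which is the fact used in~\cite{Covanov}. Every
shortened subcode $C(Y)$ has the form $C_S$. To see this, choose a maximal set $I'\subset Z\setminus Y$ of
coordinates that are independent on $\CC$, extend it to an information set $I$, and take
$S=I\setminus I'$.

\begin{definition}[Blocks]
A subset $Y'$ of $Y$ is a \emph{separator} of $Y$ if, for each word of $C(Y)$, its restriction to
$Y'$, extended by zero, is a word. The minimal nonempty separators are the \emph{blocks} of $Y$. The
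set $Y$ is \emph{connected} if it has exactly one block.
\end{definition}
Separators are stable under complement and intersection, and a separator of a separator of $Y$ is
a separator of $Y$. Hence the blocks $Y'$ of $Y$ are connected and partition $Y$. Moreover,
$C(Y)=\bigoplus C(Y')$ and $\ex(Y)=\sum\ex(Y')$.

\section{Algebraic structure of spaces of Hankel forms}\label{sec:hankel}

\subsection{A lower bound on the support}
For a subspace $C$ of $\CC$ and $0\leq j\leq 2n$, we let
$$G_j(C)=\{g\in P_{2n-j}\mid c(gy)=0\text{ for all }c\in C,\ y\in P_j\},\qquad
\delta_j(C)=2n-\dim G_j(C).$$
The following facts are immediate from the definition.
\begin{itemize}
\item[(G1)] We have $P_{i+1}\cdot G_{i+j}(C)\subset G_j(C)$.
\item[(G2)] The functionals $g\mapsto c(gy)$ on $P_{2n-j}$, for $c\in C$ and $y\in P_j$, span a space
of dimension $\delta_j(C)-j$.
\item[(G3)] If $C\subset\CC_F$, then $G_j(C)\supset P_{2n-j}(F)$, and so $\delta_j(C)\leq j+\deg F$.
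\item[(G4)] The increment $\delta_j(C+Kc)-\delta_j(C)$ is the rank of the pairing
$(g,y)\mapsto c(gy)$ on $G_j(C)\times P_j$. If it is at most $e<j$, there is a monic polynomial
$h$ of degree at most $e$ such that $c(h\,G_j(C))=0$.
\end{itemize}

\begin{proposition}\label{prop:hankel}
Let $C$ be a subspace of $\CC$.
\begin{enumerate}
\item If $m$ is a positive integer and $mj\leq 2n$, then $\delta_{mj}(C)\leq m\,\delta_j(C)$.
\item In any formula, the support of $C$ has size at least $\delta_j(C)-\sqrt{2nj}$.
\item If $H_c$ has rank $s<n$, its kernel is $P_n(F_c)$ for a modulus $F_c$ of degree $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
See~\ref{app:koszul}. The third statement is classical.
\end{proof}

\subsection{Sets of fewer than $n$ products}
Let $Y\subset Z$ with $\#Y<n$. We denote by $A(Y)\subset P_n$ the common kernel of the $\alpha_z$,
for $z\in Y$, and by $a(Y)$ its codimension. We define $B(Y)$ and $b(Y)$ in the same way from the
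$\beta_z$. For $c\in C(Y)$, the kernel of $H_c$ contains the nonzero spaces $A(Y)$ and $B(Y)$.
We define the \emph{conductor} of $Y$ by
$$F(Y)=\lcm\{F_c\mid c\in C(Y)\}.$$
The common kernel of these forms is $P_n(F(Y))$. It is nonzero, so its product with $P_n$ is
$P_\ell(F(Y))$. Consequently,
\begin{equation}\label{eq:conductor}
A(Y),B(Y)\subset P_n(F(Y)),\qquad a(Y),b(Y)\geq\deg F(Y),\qquad C(Y)\subset\CC_{F(Y)}.
\end{equation}
The next statement is in the spirit of the bounds of Winograd~\cite{Winograd} and of Alder and
Strassen~\cite{AS}. Its proof proceeds by ear decomposition, as in~\cite{LP}.

\begin{proposition}\label{prop:small}
If $Y$ is connected and $\#Y<n$, then $\ex(Y)\geq\deg F(Y)-1$. In case of equality, all the products
of $Y$ are defined modulo $F(Y)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:conductor}, it is enough to prove that
\begin{equation}\label{eq:ear}
a(Y)+b(Y)\leq \deg F(Y)+\ex(Y)+1 .
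\end{equation}
This inequality holds for a single product, since the pair (degree of the conductor, excess) is
then $(1,0)$ or $(0,1)$. Assume that it holds for a nonempty set $Y_1\subsetneq Y$. We show that it
holds for a larger subset $Y_2$ of $Y$.

The projection of $C(Y)$ on $K^{Y\setminus Y_1}$ is spanned by its nonzero vectors of minimal support.
As $Y\setminus Y_1$ is not a separator, one of them is not a word. Let $E$ be its support, let
$c\in C(Y)$ be a preimage, and put $Y_2=Y_1\cup E$. Then $C(Y_2)=C(Y_1)\oplus Kc$, so
$\ex(Y_2)=\ex(Y_1)+\#E-1$, and the form
$$\Theta=\sum_{z\in E}c[z]\,\phi_z$$
is not in $T$. Write $A_1=A(Y_1)$, $B_1=B(Y_1)$, $F_1=F(Y_1)$ and $F(Y_2)=F_1F'$. Let
$u=a(Y_2)-a(Y_1)$, $v=b(Y_2)-b(Y_1)$ and $e=\deg F'$. We must prove that $u+v-\#E<e$. Suppose the
contrary.

The forms $\alpha_z$, $z\in E$, have rank $u$ on $A_1$. The forms $\beta_z$, $z\in E$, have rank $v$
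on $B_1$ and rank $b(E)\geq v$ on $P_n$. All the coefficients of $\Theta$ are nonzero. By Sylvester's
inequality, $\Theta$ has rank at least $u+v-\#E\geq e$ on $A_1\times B_1$, and rank at least
$u+b(E)-\#E$ on $A_1\times P_n$.

On $A_1\times P_n$ and on $P_n\times B_1$, we have $\Theta=H_c$. The form $H_c$ has rank $e$ on
$P_n(F_1)\times P_n$, since its left kernel there is $P_n(F_1F')$. Hence $\Theta$ has rank exactly $e$
on both $A_1\times B_1$ and $A_1\times P_n$, and $b(E)=v$. The last equality means that
\begin{equation}\label{eq:sum}
P_n=B_1+B(E).
\end{equation}

Suppose that a place $Q$ divides both $F_1$ and $F'$. As $c\in\CC_{F_1F'}$, the form $H_c$ vanishes on
$P_n(F_1F'/Q)\times P_n(F_1)$. Its rank on $P_n(F_1)\times P_n(F_1)\supset A_1\times B_1$ is then
less than $e$, which is impossible. Thus $F_1$ and $F'$ are coprime, and $c=c'+c''$ with
$c'\in\CC_{F'}$ and $c''\in\CC_{F_1}$.

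The form $H_{c'}$ agrees with $\Theta$ on $A_1\times P_n$ and on $P_n\times B_1$. Its rank is at most
$e$, and it already has rank $e$ on $A_1\times P_n$. Its right kernel is therefore the right kernel of
$\Theta$ on $A_1\times P_n$, which contains $B(E)$. So $H_{c'}$ and $\Theta$ both vanish on
$P_n\times B(E)$. By~\eqref{eq:sum}, we obtain $\Theta=H_{c'}\in T$, a contradiction.
\end{proof}

\section{Almost all the products of a short formula are local}\label{sec:local}
From now on we assume~\eqref{eq:range}, and we fix a formula that is \emph{short}, in the sense that
\begin{equation}\label{eq:short}
r-\ell\leq 2n(1-1/d).
\end{equation}
Optimal formulae are short by Proposition~\ref{prop:upper}. A product is \emph{local} if it is
defined modulo a place of degree $d$.

\begin{notation}
We put
$$L=5q^{d-1},\qquad \eta=\sqrt{nL},\qquad \Omega=\prod_{j=1}^{d-1}\bigl(X^{q^j}-X\bigr)^2 .$$
\end{notation}
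We have $\deg\Omega+d\leq L$ and $2d\leq L$. An irreducible polynomial of degree $e<d$ divides $\Omega$
with multiplicity $2\lfloor (d-1)/e\rfloor\geq\lfloor d/e\rfloor$. Hence \emph{every monic polynomial
of degree at most $d$ divides $\Omega$, unless it is a place of degree $d$.}

The constants in $O(\cdot)$ are absolute and do not depend on $\gamma$. By~\eqref{eq:range}, we have
$$q\geq2\gamma d^{16},\qquad q\leq L\leq\eta,\qquad d^8\eta\leq n\sqrt{5/\gamma}.$$
We take $\gamma$ so large that each of the finitely many bounds $O(d^k\eta)$ below, all of which have $k\leq8$, is
less than $n/4$. The aim of this section is the following statement.

\begin{proposition}\label{prop:local}
A short formula has $O(d^4\eta)$ products that are not local.
\end{proposition}

\subsection{Growth of shortened subcodes}
\begin{lemma}\label{lem:growth}
Every shortened subcode $C$ satisfies $\delta_L(C)\leq d\dim C+2d\eta$.
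\end{lemma}
\begin{proof}
Write $C=C_S$ as in~\eqref{eq:stem}. As long as some $i\in I$ increases $\delta_L(C_S)$ by at least
$d$, add it to $S$. At the end,
$$\#S\leq\dim C+(2n-\delta_L(C))/d.$$
By (G4), for each $i\in I$ there is a monic $h_i$ of degree less than $d$ with $c_i(h_iG_L(C_S))=0$. Let
$g\in G_{2L}(C_S)$. Then $g\Omega/h_i\in G_L(C_S)$ by (G1). Thus $c_i(g\Omega)=0$ for all $i$, and
$g=0$. This proves that $\delta_{2L}(C_S)=2n$. Proposition~\ref{prop:hankel}
and~\eqref{eq:short} now give
$$2n-2\eta\leq r-\ell+\#S\leq 2n+\dim C-\delta_L(C)/d,$$
as required.
\end{proof}

\subsection{A description by traces}\label{sec:trace}
Fix an information set $I$. Starting from $S_0=\emptyset$, add an element of $I$ to $S_0$ as long as
this increases $\delta_L(C_{S_0})$ by at least $d+1$. Lemma~\ref{lem:growth} gives
$\#S_0\leq2d\eta$, and then $\delta_L(C_{S_0})=O(d^2\eta)$. In this subsection we write $G_j$ for
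$G_j(C_{S_0})$. By Proposition~\ref{prop:hankel}, both $G_{2L}$ and $G_{3L}$ have dimension
$2n-O(d^2\eta)$.

By (G4), for each $i\in I$ we can choose a monic $h_i$ of degree at most $d$ with $c_i(h_iG_L)=0$.
We call $i$ \emph{regular} if $h_i$ is a place of degree $d$. The other $c_i$ are independent and
vanish on $\Omega\,G_{2L}$. Hence there are $O(d^2\eta)$ irregular indices.

For regular $i$, let $R_i$ be the field $K[X]/(h_i)$. If $g\in G_{2L}$, then by (G1) the functional
$y\mapsto c_i(gy)$ on $P_L$ vanishes on the multiples of $h_i$. There is thus a linear map
$\pi_i:G_{2L}\to R_i$ such that
\begin{equation}\label{eq:pi}
c_i(gy)=\Tr_{R_i/K}\bigl(\pi_i(g)\,y\bigr)\qquad\text{for } g\in G_{2L},\ y\in P_L .
\end{equation}
Testing against $P_d$ shows that $\pi_i(yg)=y\,\pi_i(g)$ for $g\in G_{3L}$ and $y\in P_{d+1}$.

Let $S_1$ be a maximal set of regular indices for which the map
$$\pi=(\pi_i)_{i\in S_1}:G_{2L}\longrightarrow R=\prod_{i\in S_1}R_i$$
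is surjective. We group the elements of $S_1$ into \emph{classes} according to the value of $h_i$.

\begin{lemma}\label{lem:S1}
We have $2n-O(d^2\eta)\leq d\,\#S_1\leq 2n$. Each class has $O(d\eta)$ elements.
\end{lemma}
\begin{proof}
The upper bound follows from the surjectivity of $\pi$. Let $g\in G_{3L}\cap\ker\pi$. Then
$P_d\,g\subset\ker\pi$. If $\pi_i(g)\neq0$ for a regular $i$, then $\pi_i(P_d\,g)=R_i$, and we could
add $i$ to $S_1$. So $c_i(g)=0$ for all regular $i$. The dimension of $G_{3L}\cap\ker\pi$ is therefore at most
the number of irregular indices, which gives the lower bound.

For the class attached to a place $h$, the corresponding part of $\pi$ is surjective and vanishes on
$h\,G_{3L}$. Its target has dimension at most $\dim G_{2L}-\dim G_{3L}=O(d^2\eta)$.
\end{proof}

Let $\theta\in R$ be the image of $X$, and let $P_j(\theta)\subset R$ be the image of $P_j$. We view
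$K^{S_1}$ as a subalgebra of $R$. For a subspace $U$ of $K^{S_1}$, let $C^U$ be the space of the words
$\sum_i x_ic_i$ with $x\in U$. The trace form of $R$ is nondegenerate and $\pi$ is surjective.
Hence (G2) and~\eqref{eq:pi} give
\begin{equation}\label{eq:model}
\delta_L(C^U)-L\ \geq\ \dim\bigl(P_L(\theta)\,U\bigr)\ \geq\ d\dim U .
\end{equation}
The second inequality holds because $1,\theta,\ldots,\theta^{d-1}$ is a basis of $R$ over $K^{S_1}$.

\subsection{Three subcodes with disjoint supports}
The second inequality in~\eqref{eq:model} is far from tight when $U$ links different classes. This
is our first use of the Frobenius map.

\begin{lemma}\label{lem:frob}
Let $S_1=S'\sqcup S''$, where $S'$ and $S''$ are unions of classes. If a subspace $U$ of $K^{S_1}$
projects injectively on both $K^{S'}$ and $K^{S''}$, then
$\dim(P_L(\theta)\,U)\geq\frac65\,d\dim U$.
\end{lemma}
\begin{proof}
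See~\ref{app:frob}.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $S_1=S'\sqcup S''$ be as above. There is a set $D$ of at most $10\eta$ products with the
following property: if $c'\in C_{S'}$ and $c''\in C_{S''}$ vanish on $D$, their supports are
disjoint.
\end{lemma}
\begin{proof}
For $z\in Z$, let $u_z=(c_i[z])_{i\in S'}$ and $v_z=(c_i[z])_{i\in S''}$. Take a maximal set $D$ such
that the families $(u_z)_{z\in D}$ and $(v_z)_{z\in D}$ are both free. For every $z\in Z$, either $u_z$
is in the span of the first family or $v_z$ is in the span of the second one. Thus $c'[z]=0$ or
$c''[z]=0$.

It remains to bound $m=\#D$. Choose $J'\subset S'$ and $J''\subset S''$ of size $m$ on which the two
families form invertible matrices. The words of $C_{J'\cup J''}$ that vanish on $D$ form a shortened
subcode $C^U$, and $U$ projects bijectively on both $K^{J'}$ and $K^{J''}$. By~\eqref{eq:model} and
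Lemmas~\ref{lem:growth} and~\ref{lem:frob}, we have $\frac65dm\leq dm+2d\eta$.
\end{proof}

\begin{lemma}\label{lem:three}
There are subspaces $C^{(1)},C^{(2)},C^{(3)}$ of $C_{S_1}$, with disjoint supports $E_1,E_2,E_3$
of size less than $n$, such that
$$d\sum_j\dim C^{(j)}\geq 2n-O(d^2\eta)\qquad\text{and}\qquad
2n-O(d^2\eta)\leq\sum_j\#E_j\leq2n .$$
\end{lemma}
\begin{proof}
Distribute the classes among three sets $J_1,J_2,J_3$, always adding to the smallest one. By
Lemma~\ref{lem:S1}, we have $d\,\#J_j\leq2n/3+O(d^2\eta)$. Apply Lemma~\ref{lem:cut} to the three partitions
$S_1=J_j\sqcup(S_1\setminus J_j)$. Let $C^{(j)}$ be the space of words of $C_{J_j}$ that vanish on all three
resulting sets. The supports $E_j$ are disjoint, and $\dim C^{(j)}\geq\#J_j-30\eta$. This gives the first
inequality.

The sets $E_j$ lie in $S_1\cup(Z\setminus I)$, which has at most $2n$ elements by~\eqref{eq:short}.
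Proposition~\ref{prop:hankel} and~\eqref{eq:model} give $\#E_j\geq d\dim C^{(j)}-2\eta$. The bounds on
$\sum\#E_j$ follow. Subtracting the lower bounds for the other two sets from $2n$, we also obtain
$\#E_j\leq d\dim C^{(j)}+O(d^2\eta)\leq 2n/3+O(d^2\eta)<n$.
\end{proof}

\subsection{Counting the local products}
\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $Z_0$ be the set of products that are not local. Extend a maximal subset of $Z_0$ that is free modulo
$T$ to a maximal such subset of $Z$, and let $I$ be the complement. Then $I$ is an information set
and $\ex(Z_0)=\#(Z_0\setminus I)$. We apply Lemma~\ref{lem:three} with this $I$.

Let $Y$ range over the blocks of $E_1$, of $E_2$ and of $E_3$. Since $C^{(j)}\subset C(E_j)$, we have
\begin{equation}\label{eq:exupper}
\sum_Y\ex(Y)\leq\sum_j\bigl(\#E_j-\dim C^{(j)}\bigr)\leq 2n(1-1/d)+O(d\eta).
\end{equation}
Let $F$ be the least common multiple of the conductors $F(Y)$. The direct sum of the $C^{(j)}$ lies in
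$\CC_F$. By (G3) and~\eqref{eq:model},
\begin{equation}\label{eq:degF}
\deg F\geq d\sum_j\dim C^{(j)}\geq2n-O(d^2\eta).
\end{equation}

Call $Y$ \emph{good} if $F(Y)$ is a place of degree $d$ and $\ex(Y)=d-1$. By
Proposition~\ref{prop:small}, the products of a good block are local. Put $e_Y=0$ if $F(Y)$ divides
$\Omega\cdot\infty^d$, and $e_Y=\deg F(Y)$ otherwise. Then $\deg F\leq L+\sum e_Y$. A good block
satisfies $(1-1/d)e_Y=\ex(Y)$. Every other block satisfies
$$(1-1/d)\,e_Y\leq(1-1/d^2)\ex(Y),$$
as we see by distinguishing three cases.
\begin{itemize}
\item If $e_Y=0$, there is nothing to prove.
\item If $0<e_Y\leq d$, then $F(Y)$ is a place of degree $d$. Since $Y$ is not good,
Proposition~\ref{prop:small} gives $\ex(Y)\geq d=e_Y$.
\item If $e_Y\geq d+1$, then $\ex(Y)\geq e_Y-1\geq\frac{d}{d+1}e_Y$.
\end{itemize}
Summing over $Y$ and using~\eqref{eq:exupper} and~\eqref{eq:degF}, we obtain
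$$\frac1{d^2}\sum_{Y\text{ not good}}\ex(Y)\leq\sum_Y\ex(Y)-(1-1/d)(\deg F-L)=O(d^2\eta).$$

The set $Z\setminus I$ is free modulo $T$, so it has at most $\ex(Y)$ elements in each $Y$. Moreover,
$E_1\cup E_2\cup E_3$ has $2n-O(d^2\eta)$ elements, of which at most $2n/d$ are in $I$.
By~\eqref{eq:short}, it contains all but $O(d^2\eta)$ elements of $Z\setminus I$. Therefore
$$\ex(Z_0)=\#(Z_0\setminus I)=O(d^4\eta).$$

We finally pass from the excess to the cardinality. Let $E\subset Z_0$ with $\#E<n$. The blocks of $E$
whose conductor has degree at most $1$ contribute at most $q+1$ to $\dim C(E)$, as there are $q+1$
places of degree $1$. Any other block $Y$ of $E$ satisfies $\dim C(Y)\leq\deg F(Y)\leq2\ex(Y)$. Hence
$$\#E\leq q+1+3\ex(Z_0)=O(d^4\eta).$$
This bound is less than $n-1$. So $Z_0$ has no subset of size $n-1$, and we may take $E=Z_0$.
\end{proof}

\section{The blocks of a short formula}\label{sec:blocks}
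Local products need not compute residues of $ab$, as the following example shows.

\begin{example}[Two levels of interpolation]
Let $n=dm$, and suppose for this example that $q\geq 2\max(d,m)$. Write polynomials in the variables
$X$ and $X^d$, and interpolate in each variable. This gives $(2d-1)(2m-1)$ products, each defined
modulo one of $2m-1$ polynomials $X^d-w$. These moduli have total degree $2n-d<\ell$, so the residues
of $ab$ do not determine $ab$. The formula works because it combines forms modulo $X^d-w$ that are not Hankel.
\end{example}

Our second use of the Frobenius map excludes this behavior in the range~\eqref{eq:range}.

\subsection{Sums of forms modulo places of degree $d$}
For a place $Q$ of degree $d$, let $Z_Q$ be the set of products defined modulo $Q$. These sets are
disjoint since $n\geq2d$, and $\#Z_Q\leq d^2$ since a formula is a free family. Let $s=O(d^4\eta)$ be the
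number of products that are not local. For $c\in\CC$, put
$$B_Q(c)=\sum_{z\in Z_Q}c[z]\,\phi_z .$$

\begin{lemma}\label{lem:rigid}
For each $c\in\CC$, there are at most $8d^2s$ places $Q$ such that $B_Q(c)\notin T$.
\end{lemma}
\begin{proof}
The form $B_Q(c)$ comes from a bilinear form on the field $K[X]/(Q)$. If $\Tr_Q$ denotes the trace of this
field, there are unique elements $w_{Q,i}$ of it such that
$$B_Q(c):(a,b)\longmapsto\sum_{i=0}^{d-1}\Tr_Q\bigl(w_{Q,i}\,a\,b^{q^i}\bigr).$$
This form is in $T$ if $w_{Q,i}=0$ for all $i\geq1$. Fix $j\in\{1,\ldots,d-1\}$, and let $F$ be the
product of the places $Q$ with $w_{Q,j}\neq0$. It is enough to prove that $\deg F\leq8d^2s$. We know
already that $\deg F\leq dr\leq4dn$.

We first isolate the terms of index $j$. The form $B=\sum_QB_Q(c)-H_c$ has rank at most $s$. Let
$$\Psi(X,V)=\prod_{0\leq i<d,\ i\neq j}\bigl(V-X^{q^i}\bigr)=\sum_{v=0}^{d-1}\psi_v(X)V^v,
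\qquad\Lambda(a,b)=\sum_{v=0}^{d-1}B(\psi_va,X^vb).$$
Let $m$ be the least multiple of $q^j$ with $m\geq n/2$. As $\deg\psi_v\leq2q^{d-1}$, the form $\Lambda$
is defined on $P_m\times P_{n-d}$. Its rank is at most $ds$. The contribution of $H_c$ to $\Lambda$
is zero, because $\Psi(X,X)=0$. The coefficient $w_{Q,i}$ is multiplied by $\Psi(X,X^{q^i})$, which
is zero if $i\neq j$ and invertible modulo $Q$ if $i=j$. Therefore
$$\Lambda(a,b)=\lambda\bigl(a\,b^{q^j}\bigr),\qquad\text{where}\quad
\lambda(f)=\sum_{Q\mid F}\Tr_Q(w'_Qf)\quad\text{and all }w'_Q\neq0 .$$

We now look for a polynomial $b$ of degree at most $8d^2s$ such that $X^{um/q^j}b$ is in the right
kernel of $\Lambda$ for $0\leq u<8d$. These polynomials do lie in $P_{n-d}$, since their degree is at most
$8dn/q+8d^2s<n-d$. There are at most $8d\cdot ds$ linear conditions, so there is a solution
$b\neq0$. It satisfies $\lambda(aX^{um}b^{q^j})=0$ for all $a\in P_m$ and $0\leq u<8d$. In other words,
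$\lambda$ vanishes on $P_{8dm}\,b^{q^j}$.

Since $8dm\geq\deg F$, the space $P_{8dm}$ maps onto $K[X]/(F)$. The pairing
$(f,g)\mapsto\lambda(fg)$ is nondegenerate on this algebra, so $F$ divides $b^{q^j}$. As $F$ is squarefree,
it divides $b$.
\end{proof}

\begin{proposition}\label{prop:blocks}
Every block of a short formula has fewer than $n$ products.
\end{proposition}
\begin{proof}
Call $Q$ \emph{exceptional} if $B_Q(c)\notin T$ for some $c$. The words $c$ with $B_Q(c)\in T$ then form
a proper subspace of $\CC$, which contains at most half of the words. By averaging Lemma~\ref{lem:rigid} over
$c$, we see that there are at most $16d^2s$ exceptional places.

If $Q$ is not exceptional, $Z_Q$ is a separator of $Z$ of size at most $d^2$. The complement of the
union of these separators is a separator of size at most $s+16d^4s=O(d^8\eta)<n$.
\end{proof}

\subsection{Proof of the main theorem}
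\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an optimal formula. It is short, so by Proposition~\ref{prop:blocks} we may apply
Proposition~\ref{prop:small} to each block $Y$ of $Z$. Let $F$ be the least common multiple of their
conductors, and let $m=\deg F$. Since $\CC=\bigoplus C(Y)\subset\CC_F$, we have $m\geq\ell$.

Choose a minimal family $Y_1,\ldots,Y_t$ of blocks whose conductors have least common multiple $F$.
By minimality, each $F(Y_i)$ is divisible by some place to a higher power than all the other $F(Y_j)$.
Hence $t$ is at most the number of places that divide $F$, which is at most $N_q(m)$. The function
$m\mapsto m-N_q(m)$ is nondecreasing, because $N_q(m+1)\leq N_q(m)+1$. Thus
$$r-\ell=\sum_Y\ex(Y)\ \geq\ \sum_{i=1}^t\bigl(\deg F(Y_i)-1\bigr)\ \geq\ m-t\ \geq\ m-N_q(m)
\ \geq\ \ell-N_q(\ell).$$
By Proposition~\ref{prop:upper}, all these inequalities are equalities. This proves the first statement.

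Equality in the second and third inequalities shows that the $F(Y_i)$ are pairwise coprime and that
each is a power of one place. Equality in the first one shows that $\ex(Y_i)=\deg F(Y_i)-1$, and that
every other block has excess zero. Such a block has a nonzero code, so its conductor has degree exactly $1$ by
Proposition~\ref{prop:small}. All the blocks are therefore in the equality case of that
proposition, which gives the second statement.
\end{proof}

\section{Conclusions}
In the range~\eqref{eq:range}, we have determined the rank of the polynomial product and the block
structure of its optimal formulae. In the framework of~\cite{BDEZ,Covanov}, this means that a search
for the optimal formulae can be confined to products defined modulo powers of places.

Two cases are not settled here. The first is $q^{d-1}/2<n<\gamma d^{16}q^{d-1}$. There, the places of degree
$d-1$ carry a noticeable part of the product, and the error term of Lemma~\ref{lem:growth} is too
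large. We made no attempt to lower $\gamma$ or the exponent $16$. The second case is that of small fields,
where the equality of Theorem~\ref{thm:main} can fail. For $q=2$ and $n=4$, its right-hand side is $10$, whereas
two levels of Karatsuba's formula use $9$ products.

\appendix
\section{Koszul flattenings of spaces of Hankel forms}\label{app:koszul}
We prove Proposition~\ref{prop:hankel}. We write $x_+=\max(x,0)$. We use the following factorization
theorem, which holds over any field~\cite{HM}: for $\Gamma\in\GL_s(K[X,X^{-1}])$, there are
$U\in\GL_s(K[X^{-1}])$, $W\in\GL_s(K[X])$ and integers $e_i$ such that
$U\Gamma W=\mathrm{diag}(X^{-e_i})$. Let
$$h(\Gamma)=\dim\{v\in K[X]^s\mid\Gamma v\in X^{-1}K[X^{-1}]^s\}.$$
This number does not change when $\Gamma$ is multiplied by $U$ and $W$. Hence
$h(X^j\Gamma)=\sum_i(e_i-j)_+$.

Let $M=(M_{uv})$ be a matrix with entries in $\CC$. We define
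$$\widehat M=\sum_{i=0}^{\ell-1}M(X^i)\,X^{-i-1},\qquad
\Gamma_M=\begin{pmatrix}\mathrm{Id}&\widehat M\\0&X^{-2n}\,\mathrm{Id}\end{pmatrix}.$$
Let $0\leq j\leq2n$, and consider a polynomial vector $(f,g)$ counted by $h(X^j\Gamma_M)$. The second block
row says that the entries of $g$ are in $P_{2n-j}$. The first one determines $f$, and says that the
coefficients of $X^{-1},\ldots,X^{-j}$ in $\widehat Mg$ vanish. Thus
\begin{equation}\label{eq:h}
h(X^j\Gamma_M)=\dim\Bigl\{(g_v)_v\ \Big|\ g_v\in P_{2n-j},\
\sum_vM_{uv}(g_vy)=0\text{ for all }u\text{ and all }y\in P_j\Bigr\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:hankel}]
1. Let $M$ be the column formed by a basis $c_1,\ldots,c_k$ of $C$, and let $e_0,\ldots,e_k$ be the
exponents of $\Gamma_M$. Determinants show that $\sum e_i=2n$. By~\eqref{eq:h}, we have
$\dim G_j(C)=\sum(e_i-j)_+$. For $j=0$, this shows that all the $e_i$ are nonnegative. Consequently,
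$$\delta_j(C)=\sum_{i=0}^k\min(e_i,j),$$
and the first statement follows.

2. For $k=0$ we have $\delta_j(C)=j\leq\sqrt{2nj}$, so we assume that $k\geq1$. Let
$\varepsilon_1,\ldots,\varepsilon_k$ be the canonical basis of $K^k$. For $0\leq p\leq k$, consider
the Koszul flattening
$$\kappa_p=\sum_{i=1}^kH_{c_i}\otimes(\varepsilon_i\wedge\cdot):\
P_n\otimes{\textstyle\bigwedge^p}K^k\longrightarrow P_n^*\otimes{\textstyle\bigwedge^{p+1}}K^k .$$
The matrix $\Gamma_M$ fixes the $\varepsilon_i$, and sends the last basis vector $\varepsilon_0$ to
$X^{-2n}\varepsilon_0+\sum\widehat{c_i}\,\varepsilon_i$. Its exterior power of order $p+1$ therefore fixes
$\bigwedge^{p+1}K^k$ and, for $\omega\in\bigwedge^pK^k$, sends $\varepsilon_0\wedge\omega$ to
$X^{-2n}\varepsilon_0\wedge\omega+\sum\widehat{c_i}\,\varepsilon_i\wedge\omega$. This exterior power is
$\Gamma_{M'}$ for $M'=\sum c_i\otimes(\varepsilon_i\wedge\cdot)$. Its exponents are the sums
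$e_J=\sum_{i\in J}e_i$, for the subsets $J$ of $\{0,\ldots,k\}$ of size $p+1$. By~\eqref{eq:h} with
$j=n$,
$$\sum_p\dim\ker\kappa_p=\sum_J(e_J-n)_+=2^{k-1}\,\mathbb{E}\Bigl|\sum_i\pm e_i\Bigr| ,$$
where the signs are uniform and independent.

Suppose that the support of $C$ has size $w$. We have
$\kappa_p=\sum_z\phi_z\otimes(x_z\wedge\cdot)$ with $x_z=(c_i[z])_i$. The exterior product with a nonzero
vector has rank $2^{k-1}$ on the exterior algebra of $K^k$. So the ranks of the $\kappa_p$ add up to at
most $2^{k-1}w$, while their domains have total dimension $2^kn$. We obtain
$$w\geq2n-\mathbb{E}\Bigl|\sum_i\pm e_i\Bigr|
\geq2n-\sum_i(e_i-j)_+-\Bigl(\sum_i\min(e_i,j)^2\Bigr)^{1/2}\geq\delta_j(C)-\sqrt{2nj}.$$

3. For $c=0$, take $F_c=1$. Otherwise, let $C=Kc$. The kernel of $H_c$ is $G_n(C)$ and has dimension
$n-s>0$, so the exponents are $2n-s$ and $s$. Hence $G_{2n-s-1}(C)$ contains a monic polynomial $f$ of
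degree at most $s$. By (G1), we have $fP_{n-s}\subset G_n(C)$, and the dimensions agree. Take
$F_c=f\cdot\infty^{s-\deg f}$.
\end{proof}

\section{Growth in a product of finite fields}\label{app:frob}
We need a linear form of an argument of Petridis~\cite{Petridis}. Results of this type for algebras
appear in~\cite{BL}. We include the proof because we make no invertibility assumption.

\begin{lemma}\label{lem:petridis}
Let $\cA$ and $W\neq0$ be subspaces of a commutative algebra of finite dimension, with
$\dim(\cA W)\leq\kappa\dim W$. There is a nonzero subspace $V$ of $W$ such that
$\dim(\cA^2V)\leq\kappa^2\dim V$.
\end{lemma}
\begin{proof}
Choose a nonzero $V\subset W$ that minimizes $\mu=\dim(\cA V)/\dim V$, so that $\mu\leq\kappa$. We show by
induction on $\dim\cB$ that $\dim(\cB\cA V)\leq\mu\dim(\cB V)$ for every subspace $\cB$. The case
$\cB=\cA$ gives the lemma.

Replace $\cB$ by $\cB+Kx$, and let $V_0=\{v\in V\mid xv\in\cB V\}$. The dimension of $\cB V$ increases by
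exactly $\dim V-\dim V_0$. Since $x\cA V_0\subset\cB\cA V$, the dimension of $\cB\cA V$ increases by at most
$\dim(\cA V)-\dim(\cA V_0)$. By the minimality of $\mu$, this is at most $\mu(\dim V-\dim V_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frob}]
Let $k=\dim U$, which we may assume positive, and let $w=\dim(P_L(\theta)U)$. The map $x\mapsto x^q$ is a
$K$-automorphism of $R$ that fixes $U$ pointwise. Hence $P_L(\theta^q)U$ also has dimension $w$.

The elements $1,\theta^q,\ldots,\theta^{q(d-1)}$ form a basis of $R$ over $K^{S_1}$. So the space
$W=P_d(\theta^q)U$ has dimension $dk$, and it projects injectively on both $\prod_{i\in S'}R_i$ and
$\prod_{i\in S''}R_i$. Put
$$\cA=P_q(\theta)+P_{q^{d-1}}(\theta^q).$$
We have $qd\leq L$ and $q^{d-1}+d\leq L$. Therefore $\cA W\subset P_L(\theta)U+P_L(\theta^q)U$, and both
summands contain $W$. This gives $\dim(\cA W)\leq2w-dk$.

On the other hand, $\cA^2$ contains $P_{q^d}(\theta)$, which equals $K[\theta]$ because
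$\theta^{q^d}=\theta$. No place occurs both among the $h_i$ with $i\in S'$ and among those with $i\in S''$. By
the Chinese remainder theorem, $K[\theta]$ contains the idempotents $e'$ and $e''$ of $R$ with supports
$S'$ and $S''$. For every subspace $V$ of $W$, the space $\cA^2V$ thus contains $e'V\oplus e''V$, which has
dimension $2\dim V$. Lemma~\ref{lem:petridis} gives $2w-dk\geq\sqrt2\,dk$, and so
$w\geq\frac{1+\sqrt2}{2}\,dk\geq\frac65\,dk$.
\end{proof}

\end{document}
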